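\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\Ev}{\mathcal{E}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\tab}{\mathsf{tab}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\fst}{\mathsf{first}}
\newcommand{\lst}{\mathsf{last}}
\newcommand{\inn}{\mathsf{inner}}
\newcommand{\lnk}{\mathsf{link}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cut}{{\upharpoonright}}

\begin{document}
\title{Every Trace You Take:\\ Safety Completions of HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safety Completions of HyperLTL}
\institute{}
\maketitle

\begin{abstract}
The violations of a property that show up at runtime are those of its safety completion. For LTL, the completion is again an LTL property. In this paper, we ask which hyperproperties are safety completions of HyperLTL sentences. We answer up to auxiliary events, that is, after restricting the completion to traces that avoid them. For every $r\ge2$, sentences with $r$ universal quantifiers yield exactly the properties defined by impartial monitors of the following kind: given a set of equally long traces, colour its $r$-tuples by star-free conditions, and apply a context-sensitive test to the resulting table. One auxiliary event suffices, and it cannot be dropped. In particular, a hereditary property of the conflict graph of the traces arises in this way if and only if it is decidable in nondeterministic space $O(k^r)$ on $k$ vertices. We also show that HyperLTL is not closed under completion, that a fixed sentence with two quantifiers has PSPACE-complete verdicts, and that with alternation the sets of tolerated observations are limited only by being $\Sigma^1_1$.
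\end{abstract}

\section{Introduction}
\label{sec:intro}

In Runtime Verification, a monitor judges a system on the basis of a finite observation of it. Many properties cannot always be settled in this way. Ciccone, Dagnino and Ferrando~\cite{CDF22} propose to monitor them anyway, by means of their \emph{safety and cosafety completions}. The safety completion of a property is the least safety property containing it, and it has exactly the same negative verdicts. Hence, the completions of the formulas of a logic tell us what a monitor for that logic must be able to do. For LTL the demands are modest: completions can be written in the Linear Time $\nu$-calculus~\cite{CDF22}, and even in LTL itself~\cite{PTB14}.

The framework of~\cite{CDF22} also covers \emph{hyperproperties}~\cite{CS10}, which relate several executions and are observed through finite sets of finite traces. Completions exist there too, but no language is offered to describe them. For a universally quantified HyperLTL sentence~\cite{CFK14}, one may hope to keep the quantifiers and complete the body. This does not work. The sentence places obligations on the futures of the observed executions, and these may be jointly unsatisfiable even though those of any few executions can be met.

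In this paper, we ask \emph{which hyperproperties are the safety completions of HyperLTL sentences}. We allow a sentence to mention auxiliary events, and we look at its completion on the traces where they do not occur. Up to this convention, we give an exact answer for each fixed number of universal quantifiers and for the full logic.

Consider a sentence with $r\ge2$ universal quantifiers and an observation of $k$ equally long traces. Three limitations of its monitor are easy to establish. It is impartial, that is, it never retracts a violation. It depends only on a table with $k^r$ entries, which records a finite amount of star-free information about each $r$-tuple of traces. Finally, it can be evaluated in nondeterministic space linear in the size of that table. Our main theorem says that there is no further limitation. Every monitor with these three features is the monitor of a sentence with $r$ universal quantifiers and one auxiliary event. The difficulty is that the models of such a sentence are closed under subsets, so a computation whose memory is spread over the traces remains valid when part of that memory is deleted.

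To illustrate the theorem, we let the executions form a conflict graph. Then, universal sentences give exactly the hereditary graph properties in PSPACE, and the number of quantifiers is exactly the exponent of nondeterministic space. For instance, planarity and $3$-colourability each need only two quantifiers. It follows that, unless $\mathrm{P}=\mathrm{PSPACE}$, no calculus whose terms can be evaluated in polynomial time can play the role that the $\nu$-calculus plays for LTL. Lastly, with the prefix $\forall\forall\exists$ and finitely many auxiliary events, we obtain every impartial monitor whose set of tolerated observations is nonempty and $\Sigma^1_1$. No satisfiable sentence gives more.

\paragraph{Outline}
Section~\ref{sec:prelim} recalls completions and HyperLTL. Section~\ref{sec:tables} characterises the completions of universal sentences. Section~\ref{sec:apps} applies this result to graph properties, and then treats alternation. Section~\ref{sec:related} discusses related work and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

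\section{Preliminaries on hyperproperties}
\label{sec:prelim}

Let $\Ev$ be a finite set of events. A \emph{behaviour} is a set $T\subseteq\Ev^\omega$, possibly empty, and a \emph{hyperproperty} is a set of behaviours. An \emph{observation} is a finite set $X\subseteq\Ev^\star$. We write $X\sqsubseteq Y$, respectively $X\triangleleft T$, when every word of $X$ is a prefix of a member of $Y$, respectively of $T$. This is the observation structure for hyperproperties of~\cite{CDF22,SSSB19}.

An observation $X$ \emph{refutes} a hyperproperty $P$ if there is no $T\in P$ with $X\triangleleft T$. These are the observations on which the abstract monitor of $P$ returns $\mathsf{no}$. By~\cite[Section~3]{CDF22}, the \emph{safety completion} of $P$ is
\[
\Gamma(P)=\{T\mid \text{no } X\triangleleft T \text{ refutes } P\}.
\]

A HyperLTL \emph{sentence} over $\Ev$ has the form $\phi=Q_1\pi_1\dots Q_r\pi_r.\psi$. Each $Q_i$ is $\forall$ or $\exists$ and ranges over the traces of a behaviour. The \emph{body} $\psi$ is an LTL formula with atoms $a_{\pi_i}$, meaning that the current event of $\pi_i$ is $a$. We identify $r$-tuples of equally long words with words over $\Ev^r$, so that $\psi$ defines a subset of $(\Ev^r)^\omega$. We write $\sem\phi$ for the set of models of $\phi$. When all quantifiers are universal, we call $\phi$ a \emph{$\forall^r$ sentence}.

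We concentrate on negative verdicts, since positive ones are the negative verdicts of $\neg\phi$.

\begin{example}\label{ex:bip}
Let $\Ev=\{0,1,\$,\#\}$. If a trace starts with $v\$$, where $v\in\{0,1\}^\star$, we call $v$ its \emph{payload}. Two payloads \emph{conflict} if they are distinct and have a $1$ at a common position. The \emph{conflict graph} $G(X)$ of a set of traces has their payloads as vertices and the conflicts as edges. Conflict is expressible in LTL, so we can form the sentence
\[
\phi_{\mathrm{bip}}=\forall\pi\forall\pi'.\ \mathit{conflict}(\pi,\pi')\rightarrow(\Diamond\#_\pi\leftrightarrow\neg\Diamond\#_{\pi'}).
\]
An observation $X$ in which $\#$ has not occurred refutes $\sem{\phi_{\mathrm{bip}}}$ exactly when $G(X)$ is not bipartite. Thus, traces forming a long odd cycle witness a violation, although no proper subset of them does.
\end{example}

From now on, $\Sigma$ is a nonempty, finite, linearly ordered set of events, and sentences are written over some finite $\Ev\supseteq\Sigma$. The events outside $\Sigma$ are \emph{auxiliary}. Our object of study is the \emph{restricted completion}
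\[
\Gamma_\Sigma(\phi)=\Gamma(\sem\phi)\cap\wp(\Sigma^\omega),
\]
which is the whole completion when $\Sigma=\Ev$.

An observation is \emph{synchronous} if its words have the same length. Let $\Sync(\Sigma)$ be the set of synchronous observations over $\Sigma$, and let $T\cut n$ be the set of prefixes of length $n$ of the traces in $T$.

\begin{definition}[Tolerance set]
A \emph{tolerance set} is a set $K\subseteq\Sync(\Sigma)$ such that $\emptyset\in K$ and, for $X,Y\in\Sync(\Sigma)$, $X\sqsubseteq Y\in K$ implies $X\in K$. It defines the hyperproperty
$\Lim(K)=\{T\subseteq\Sigma^\omega\mid T\cut n\in K\text{ for all }n\}$.
\end{definition}

In other words, $K$ collects the observations that an impartial monitor does not reject, and $\Lim(K)$ the behaviours that it never rejects. Let $K_\Sigma(\phi)$ be the set of those $X\in\Sync(\Sigma)$ that do not refute $\sem\phi$. It is a tolerance set whenever $\phi$ has a model, and a universal sentence always has the empty one. Synchronous observations suffice to determine the completion.

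\begin{lemma}\label{lem:lim}
For every sentence $\phi$ that has a model, $\Gamma_\Sigma(\phi)=\Lim(K_\Sigma(\phi))$.
\end{lemma}

\section{Safety completions via context-sensitive tables}
\label{sec:tables}

With a single universal quantifier, the observed traces can be extended independently of each other. Hence, the completion of $\forall\pi.\psi$ consists of the subsets of the linear time completion of $\psi$, and the results of~\cite{CDF22} apply. In this section, we deal with two or more quantifiers.

We first describe the information that a monitor may keep. Recall that a language of finite words is \emph{star-free} iff it is definable in first-order logic with the order of positions~\cite{DG08}. It is \emph{context-sensitive} iff it is accepted in nondeterministic linear space~\cite{Kur64}.

\begin{definition}[Table]
An \emph{$r$-ary colouring} is a map $c:(\Sigma^r)^\star\to Q$ into a finite set such that every $c^{-1}(q)$ is star-free. Let $X=\{u_1<\dots<u_k\}$ be a nonempty synchronous observation, listed lexicographically. Its \emph{table} $\tab_c(X)\in Q^{k^r}$ lists the colours $c(u_{i_1},\dots,u_{i_r})$ in the lexicographic order of the \emph{addresses} $(i_1,\dots,i_r)\in\{1,\dots,k\}^r$.
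\end{definition}

\begin{definition}[Tabular set]
A set $K\subseteq\Sync(\Sigma)$ is \emph{$r$-tabular} if there are an $r$-ary colouring $c$ and a context-sensitive language $L\subseteq Q^+$ such that, for every nonempty $X\in\Sync(\Sigma)$, $X\in K$ iff $\tab_c(X)\in L$.
\end{definition}

Note that the size of a table does not depend on the length of the traces. The next proposition follows from the usual product construction for satisfiability of $\exists^*\forall^*$ sentences~\cite{FH16}, with the residuals of the body as colours.

\begin{proposition}\label{prop:upper}
If $\phi$ is a $\forall^r$ sentence, then $K_\Sigma(\phi)$ is an $r$-tabular tolerance set.
\end{proposition}

Our main result is the converse.

\begin{theorem}[Characterisation]\label{thm:main}
Let $r\ge2$, $\#\notin\Sigma$ and $K\subseteq\Sync(\Sigma)$. The following are equivalent:
\begin{enumerate}
\item $K=K_\Sigma(\phi)$ for a $\forall^r$ sentence $\phi$ over some $\Ev\supseteq\Sigma$;
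\item $K$ is an $r$-tabular tolerance set;
\item $K=K_\Sigma(\phi)$ for a $\forall^r$ sentence $\phi$ over $\Sigma\cup\{\#\}$ whose body defines a cosafety property.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $r\ge2$. The restricted completions $\Gamma_\Sigma(\phi)$ of $\forall^r$ sentences are exactly the hyperproperties $\Lim(K)$, where $K$ is an $r$-tabular tolerance set.
\end{corollary}

Informally, the sentence built in the proof makes the traces promise that they will eventually spell out, together, an accepting computation of the machine for $L$. The tape cells are addressed by $r$-tuples of traces, and each tuple checks its own cell. A system that emits only events of $\Sigma$ postpones this forever. Its monitor, however, must report a violation as soon as the promise can no longer be kept.

A single such computation would prove nothing. Since deleting traces from a model leaves a model, the sentence has to accept cells that belong to no tuple, and those cells can cheat. We therefore ask for many computations, called \emph{rounds}. The intended model has one round for each nonempty subset of the traces, which is possible because $K$ is closed under subsets. We impose conditions on pairs of traces that describe a depth-first enumeration of these subsets. The conditions survive the deletion of traces. Yet they force every nonempty model to contain a round that uses all of its prefixes and has no unchecked cell (Lemma~\ref{lem:schedule}). That round is a genuine computation.

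\begin{remark}
The hypothesis $r\ge2$ is needed. If $|\Sigma|\ge2$, the observations with at most one word form a $1$-tabular tolerance set, which no $\forall^1$ sentence yields.
\end{remark}

\section{Expressiveness of Safety Completions}
\label{sec:apps}

In this section, we first use Theorem~\ref{thm:main} to measure completions against complexity classes. Then, we turn to sentences with quantifier alternation.

\subsection{Properties of Conflict Graphs}
\label{sec:graphs}

Let $\Sigma=\{0,1,\$\}$, with conflict graphs as in Example~\ref{ex:bip}. A class $\CC$ of finite graphs is \emph{hereditary} if it contains the graph with no vertices and is closed under isomorphism and induced subgraphs. It gives the safety hyperproperty
\[
P_\CC=\{T\subseteq\Sigma^\omega\mid\text{every finite induced subgraph of }G(T)\text{ is in }\CC\}.
\]

\begin{theorem}[Expressiveness w.r.t.\ space]\label{thm:graphs}
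Let $r\ge2$ and let $\CC$ be hereditary. Then, $P_\CC=\Gamma_\Sigma(\phi)$ for some $\forall^r$ sentence $\phi$ if and only if membership of $k$-vertex graphs in $\CC$ is decidable in nondeterministic space $O(k^r)$.
\end{theorem}

Thus, universal sentences capture exactly the hereditary classes in PSPACE. In Example~\ref{ex:bip} the future of each trace supplied its side in a bipartition. Theorem~\ref{thm:graphs} does not need $\CC$ to come with any such local certificate.

We can now see that the situation for LTL does not carry over. For a synchronous $X$, let $X0^\omega=\{u0^\omega\mid u\in X\}$.

\begin{corollary}\label{cor:cons}
\begin{enumerate}
\item No HyperLTL sentence defines $\Gamma(\sem{\phi_{\mathrm{bip}}})$.
\item There is a $\forall^2$ sentence $\phi$ for which both of the following problems are PSPACE-complete: given $X\in\Sync(\Sigma)$, decide whether $X$ refutes $\sem\phi$, and decide whether $X0^\omega\in\Gamma(\sem\phi)$.
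\item For every $r\ge2$, some $P_\CC$ is the restricted completion of a $\forall^{r+1}$ sentence but of no $\forall^r$ sentence.
\end{enumerate}
\end{corollary}

Suppose that each term of some calculus can be evaluated in polynomial time on the behaviours $X0^\omega$. By the second item, the calculus misses the completion of a $\forall^2$ sentence, unless $\mathrm{P}=\mathrm{PSPACE}$.

Conflict graphs also show that the auxiliary event in Theorem~\ref{thm:main} cannot be removed, even at the price of more quantifiers.

\begin{proposition}\label{prop:aux}
There is a $2$-tabular tolerance set $K$ over $\Sigma=\{0,1,\$\}$ such that $\Lim(K)$ is not the safety completion of any universal sentence over $\Sigma$.
\end{proposition}

\subsection{Sentences with Alternation}

Let $\Sigma$ be arbitrary again. An existential quantifier can copy an observed prefix to a new trace, where it can be examined at length. The monitor is then bound neither by tables nor by space. Below, $\Sigma^1_1$ is the usual level of the analytical hierarchy, with observations coded as words.

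\begin{theorem}\label{thm:alt}
Let $K$ be a tolerance set. Then, $K=K_\Sigma(\phi)$ for a HyperLTL sentence $\phi$ over some $\Ev\supseteq\Sigma$ if and only if $K$ is $\Sigma^1_1$. In this case, $\phi$ can be chosen with prefix $\forall\forall\exists$.
\end{theorem}

By Lemma~\ref{lem:lim}, the restricted completion of any satisfiable sentence is therefore that of a $\forall\forall\exists$ sentence. The proof adapts a known encoding of recurring computations~\cite{BCF22} and is much simpler than that of Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

Our question comes from Ciccone, Dagnino and Ferrando~\cite{CDF22}, who develop completions in the abstract setting of Stucki et al.~\cite{SSSB19} and leave a concrete treatment of hyperproperties for later. In the cases studied before, the completion stays inside the logic. This holds for LTL, by Petric Mareti\'c, Torabi Dashti and Basin~\cite{PTB14}, and for the best monitorable consequences of recHML formulas, by Aceto et al.~\cite{AAF21}. We know of no earlier characterisation of the completions of HyperLTL sentences.

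More is known about sentences that already define safety hyperproperties. Agrawal and Bonakdarpour~\cite{AB16} monitor $k$-safety hyperproperties, and Finkbeiner, Haas and Torfah~\cite{FHT19} give canonical automata for them. Beutner et al.~\cite[Proposition~3.4]{BCF22} prove that a universal sentence defining a safety hyperproperty is equivalent to one with a safety body. Violations of such a sentence have witnesses of bounded size. Theorem~\ref{thm:graphs} shows how much larger the class of completions is.

The online monitors of Finkbeiner et al.~\cite{FHST19} keep an automaton state for each tuple of traces. Our tables are this data structure. For a universal sentence, their monitors report a violation when one entry fails, whereas Theorem~\ref{thm:main} determines which tests on the whole table the abstract monitor may need. Bonakdarpour and Finkbeiner~\cite{BF18} show that a fixed sentence can be evaluated on a tree-shaped log in logarithmic space. Corollary~\ref{cor:cons} concerns the different problem of whether the log can still be extended to a model. For universal sentences, the decidability of that problem and the method of Proposition~\ref{prop:upper} are due to Finkbeiner and Hahn~\cite{FH16}. The upper bound in Theorem~\ref{thm:alt} rests on Fortin et al.~\cite{FKTZ21}.

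Our construction uses the presentation of context-sensitive languages by tilings, for which we refer to Latteux and Simplot~\cite{LS97}. The idea of running a machine on all partial enumerations of the input, with a closure property making the partial runs harmless, appears in the capturing theorems for existential rules of Rudolph and Thomazo~\cite{RT15} and Bourgaux et al.~\cite{BCK21}. There, existential quantifiers create the enumerations and the tape. Here, nothing can be created and any trace can be deleted, and the new ingredient is a way of forcing a faithful round by universal conditions on pairs.

\section{Conclusions and Future Work}
\label{sec:concl}

We have described the safety completions of HyperLTL up to auxiliary events. With $r\ge2$ universal quantifiers they are given by the impartial context-sensitive tests on $r$-dimensional tables, and for arbitrary satisfiable sentences by the $\Sigma^1_1$ tolerance sets. Partial monitoring of hyperproperties thus calls for a much richer language of monitors than partial monitoring of LTL.

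We have not characterised the completions that arise with no auxiliary event. By Propositions~\ref{prop:upper} and~\ref{prop:aux}, for universal sentences they form a proper subclass of the tabular ones. Nor have we treated the prefixes $\exists^*\forall^*$ separately. On the practical side, it would be useful to find syntactic conditions under which the test on the table runs in polynomial time.

\newpage
\appendix
\section{Appendix}

We use the following classical facts on first-order logic over words; see~\cite{DG08}. By Kamp's theorem, a set of infinite words is definable in LTL iff it is first-order definable. Write $u\equiv_q v$ when $u$ and $v$ satisfy the same first-order sentences of quantifier rank at most $q$. On finite words, $\equiv_q$ has finitely many classes, each of them star-free and hence regular. It is compatible with concatenation, also with an infinite word on the right. Finally, $a^m\equiv_q a^{m+1}$ for every letter $a$ and all sufficiently large $m$.

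\subsection{Proofs of Lemma~\ref{lem:lim} and Proposition~\ref{prop:upper}}

\begin{proof}[of Lemma~\ref{lem:lim}]
Let $T\subseteq\Sigma^\omega$. We have $T\cut n\triangleleft T$ for all $n$, and every $X\triangleleft T$ satisfies $X\sqsubseteq T\cut n$ for some $n$. If $X$ refutes $\sem\phi$ and $X\sqsubseteq Y$, then so does $Y$. Hence, some $X\triangleleft T$ refutes $\sem\phi$ iff some $T\cut n$ does.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:upper}]
We already know that $K_\Sigma(\phi)$ is a tolerance set. Let $R\subseteq(\Ev^r)^\omega$ be the set defined by the body, and let $q$ be the rank of a first-order sentence defining $R$. For $\bar u\in(\Sigma^r)^\star$, put
\[
c(\bar u)=\{\bar w\in(\Ev^r)^\omega\mid \bar u\bar w\in R\}.
\]
This set depends only on the $\equiv_q$-class of $\bar u$. So $c$ has a finite image $Q$ and is a colouring. Each colour is an $\omega$-regular language, and we fix a B\"uchi automaton for it.

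Let $L$ consist of the words $z\in Q^{k^r}$, $k\ge1$, indexed by addresses, for which there are $w_1,\dots,w_k\in\Ev^\omega$ with $(w_{i_1},\dots,w_{i_r})\in z_{(i_1,\dots,i_r)}$ at every address. The models of $\phi$ are closed under subsets. Therefore, $X=\{u_1<\dots<u_k\}$ is in $K_\Sigma(\phi)$ iff some set $\{u_1w_1,\dots,u_kw_k\}$ is a model, that is, iff $\tab_c(X)\in L$.

To accept $L$, a machine checks that the input has length $k^r$ for some $k$, and keeps one automaton state per address. At each step, it guesses the next letters of $w_1,\dots,w_k$ and a transition of every automaton. At some point it stores a copy of the vector of states. It accepts when it returns to that vector after at least one step, provided that every automaton has visited a final state in between. This takes space $O(k^r)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:upper} gives $(1)\Rightarrow(2)$, and $(3)\Rightarrow(1)$ is trivial. We prove $(2)\Rightarrow(3)$. Corollary~\ref{cor:main} then follows by Lemma~\ref{lem:lim}. Fix an $r$-tabular tolerance set $K$, with colouring $c$ and language $L$.

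\paragraph{Tilings.}
A \emph{tiling system} consists of a finite set $\Delta$ of tiles, a map $\lambda:\Delta\to Q$, four subsets of $\Delta$ whose members are called left, right, top and bottom tiles, and two relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$. A \emph{tiling of $z\in Q^+$} is an array of tiles, with $|z|$ columns and at least one row, such that:
\begin{itemize}
\item $\lambda$ maps the first row to $z$;
\item the first column, last column, first row and last row consist of left, right, top and bottom tiles, respectively;
\item horizontally adjacent tiles are in $\mathit{Hor}$, and vertically adjacent ones in $\mathit{Ver}$.
\end{itemize}

\begin{lemma}[cf.~\cite{LS97}]
There is a tiling system such that $z\in L$ iff $z$ has a tiling.
\end{lemma}
\begin{proof}
Take a nondeterministic one-tape machine for $L$ that never leaves its input, recognises the two end cells, and can idle once it has accepted. A tile describes one tape cell during one step. It records the input letter, which is its value under $\lambda$, and whether the cell is first or last. It also records the contents before and after the step, including the state if the head is there, and the direction and state of any crossing of its two sides. We keep the tiles where the head performs a transition, and those where the tape symbol is unchanged and the head is absent or enters from one side.

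The relation $\mathit{Ver}$ preserves the input letter and the end flags, and matches the contents after one step with those before the next. The relation $\mathit{Hor}$ matches the crossings of the common side and forbids an end flag on that side. Left and right tiles carry the respective flag and have no crossing on the outer side. Top tiles start from the initial configuration. Bottom tiles end with no head or with an accepting state. By induction on rows, the tilings of $z$ are the accepting computations on $z$.\qed
\end{proof}

\paragraph{The format of traces.}
Let $\Lambda$ be the finite alphabet whose letters have two parts.
\begin{itemize}
\item The \emph{global} part consists of a tile, a \emph{carry} in $\{0,\dots,r\}$, and a \emph{closing} bit.
\item The \emph{local} part consists of a \emph{status} in $\{\mathsf{out},\inn,\lst\}$, a bit $\fst$, and a subset of $\{1,\dots,r\}$, whose elements are the \emph{markers} held by the trace.
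\end{itemize}
Fix $a\in\Sigma$. Code the letters of $\Lambda$, and one more letter $\dashv$, by distinct \emph{blocks} of the form $\#\#ab_1ab_2\cdots ab_\ell a$, where $\ell$ is fixed and $b_i\in\{a,\#\}$. A trace $x$ is \emph{well formed} if
\[
x=u_x\ \code(\gamma_x)\ \code(\dashv)\ w,\qquad u_x\in\Sigma^\star,\ \gamma_x\in\Lambda^+,\ w\in(\Sigma\cup\{\#\})^\omega .
\]
This decomposition is unique. We call the positions of $\gamma_x$ \emph{cells}.

In a concatenation of blocks, $\#\#$ occurs exactly at the beginning of each block. So $x$ is well formed iff its first $\#$ starts a block of $\Lambda$, the block of $\dashv$ occurs, and every block starting before its first occurrence is immediately followed by a block. This is a first-order condition. Identifying a cell with the beginning of its block, the cells, their order and their letters are first-order definable as well.

\paragraph{The sentence.}
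The sentence $\phi$ states that the conditions below hold for all traces $x,y,y_1,\dots,y_r$. The first two fix the format.
\begin{description}
\item[(F1)] The trace $x$ is well formed, its last cell is closing, and its closing cells have carry $0$. Its status and its bit $\fst$ change only after a closing cell.
\item[(F2)] We have $|u_x|=|u_y|$, and $\gamma_x$ and $\gamma_y$ have the same sequence of global parts.
\end{description}
All traces of a model thus have the same cells. Cutting after each cell of carry $0$ divides them into \emph{rows}. Cutting after each closing cell divides them into \emph{rounds}, each made of whole rows, which we number consecutively.

We write $\fst_\rho(x)$, $\inn_\rho(x)$ and $\lst_\rho(x)$ when $x$ has that bit or status in round $\rho$. Note that the last two exclude each other. We write $\lnk_\rho(x,y)$ when both of the following hold:
\begin{itemize}
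\item $\inn_\rho(x)$;
\item whenever a cell $p$ of $\rho$ has carry $d\ge1$ and $x$ holds marker $d$ at $p$, the trace $y$ holds marker $d$ at $p+1$.
\end{itemize}
The next three conditions schedule the rounds.
\begin{description}
\item[(S1)] There is a round $\rho$ with $\fst_\rho(x)$ and $\lst_\rho(x)$.
\item[(S2)] If $u_x<u_y$ and $\lst_\rho(x)$, then there is a round $\rho'>\rho$ such that $\lnk_{\rho'}(x,y)$, $\lst_{\rho'}(y)$, and $\inn_\sigma(x)$ for all $\sigma$ with $\rho<\sigma\le\rho'$.
\item[(S3)] If $\inn_{\rho+1}(y)$, then $\fst_\rho(y)$ implies $\fst_{\rho+1}(y)$, and $\lnk_\rho(x,y)$ implies $\lnk_{\rho+1}(x,y)$.
\end{description}
The next three move the markers like the digits of a counter. They apply to every cell $p$, where $e$ is its carry and $\rho$ is its round.
\begin{description}
\item[(M1)] If $p$ begins a row and $\fst_\rho(x)$, then $x$ holds all markers at $p$.
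\item[(M2)] Suppose that $x$ holds marker $d$ at $p$. If $d>e$, then $\lst_\rho(x)$. If $d=e$, then $\inn_\rho(x)$. If $d<e$, then $x$ holds marker $d$ at $p+1$.
\item[(M3)] If $e\ge1$ and $\fst_\rho(x)$, then $x$ holds every marker $d>e$ at $p+1$.
\end{description}
The last three check the tiles. We say that $(y_1,\dots,y_r)$ \emph{owns} a cell if $y_d$ holds marker $d$ there, for every $d$.
\begin{description}
\item[(T1)] Every row starts with a left tile, ends with a right tile, and has its adjacent tiles in $\mathit{Hor}$. The first row of each round consists of top tiles, and the last one of bottom tiles.
\item[(T2)] If $(y_1,\dots,y_r)$ owns a cell with tile $\delta$ in the first row of a round, then $\lambda(\delta)=c(u_{y_1},\dots,u_{y_r})$.
\item[(T3)] If $(y_1,\dots,y_r)$ owns a cell with tile $\delta$, and a cell with tile $\delta'$ in the next row of the same round, then $(\delta,\delta')\in\mathit{Ver}$.
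\end{description}

Since $r\ge2$, each condition mentions at most $r$ traces. Each is first-order: rows and rounds are represented by their last cells, and the comparison $u_x<u_y$ and the colours are expressed by formulas relativised to the positions before the first $\#$. The body of $\phi$ is an LTL formula for the conjunction of all instances of the conditions on $\pi_1,\dots,\pi_r$. If a tuple satisfies it, so does every tuple that agrees with it up to the end of the block of $\dashv$. Hence, the body defines a cosafety property.

\begin{lemma}[Completeness]\label{lem:complete}
For every nonempty $X\in K$ there is a model $T$ of $\phi$ with $X\triangleleft T$.
\end{lemma}
\begin{proof}
The model has one trace $u\,\code(\gamma_u)\,\code(\dashv)\,\#^\omega$ for each $u\in X$, and we identify that trace with $u$. There is one round for each nonempty increasing sequence of elements of $X$. The rounds come in dictionary order, with a sequence preceding its proper extensions. In this order, all sequences between $t$ and an extension of $t$ have $t$ as a prefix.

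Consider the round of $s=(v_1,\dots,v_j)$. Since $\{v_1,\dots,v_j\}\sqsubseteq X$, this set is in $K$, so its table has a tiling. The round lists this tiling row by row, and only its last cell is closing. The columns correspond to the addresses in $\{1,\dots,j\}^r$. At address $(i_1,\dots,i_r)$, marker $d$ is held by $v_{i_d}$ and by no other trace. The carry is the largest $d$ with $i_d<j$, or $0$ if there is none. Only $v_1$ has the bit $\fst$. The status is $\lst$ for $v_j$, $\inn$ for $v_1,\dots,v_{j-1}$, and $\mathsf{out}$ for the other traces.

Conditions (F1) and (F2) are clear. If an address has carry $e\ge1$, the next address is obtained by keeping the digits before the $e$-th, incrementing the $e$-th, and resetting the later ones from $j$ to $1$. This gives (M1)--(M3). A tuple owns a cell iff it is the tuple named by the address of the cell, so (T1)--(T3) follow from the definition of a tiling.

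We claim that $\lnk_s(x,y)$ holds iff $(x,y)=(v_i,v_{i+1})$ for some $i<j$. These pairs are linked, by the description of the next address. Conversely, $\lnk_s(x,y)$ implies $x=v_i$ with $i<j$. The address $(i,\dots,i)$ then has carry $r$, which forces $y=v_{i+1}$.

It remains to check the schedule. For (S1), take the sequence $(x)$. For (S2), let $s$ end with $x$ and let $x<y$, and take the sequence $sy$. All sequences after $s$ and up to $sy$ are proper extensions of $s$, so $x$ is inner in them. For (S3), let $s'$ immediately follow $s$ and let $y$ be inner in $s'$. Then $y$ occurs in the sequence $t$ obtained from $s'$ by removing its last element. We have $t\le s<s'$, so $t$ is a prefix of $s$ too. Hence, either $y$ is first in both $s$ and $s'$, or it has the same predecessor in both.\qed
\end{proof}

For the converse, we can assume nothing about the rounds of a model beyond the stated conditions. The following lemma finds one that is reliable.

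\begin{lemma}[Faithful round]\label{lem:schedule}
Let $x_1,\dots,x_k$ be traces of a model of $\phi$, with $k\ge1$ and $u_{x_1}<\dots<u_{x_k}$. Then, there is a round $\rho$ such that $\fst_\rho(x_1)$, $\lst_\rho(x_k)$, and $\lnk_\rho(x_i,x_{i+1})$ for all $i<k$.
\end{lemma}
\begin{proof}
Call a round $\rho$ \emph{$j$-good} if $\fst_\rho(x_1)$ and $\lnk_\rho(x_i,x_{i+1})$ for all $i<j$. We first show:
\begin{equation}\label{eq:persist}
\text{if $\rho$ is $j$-good and $\inn_{\rho+1}(x_j)$, then $\rho+1$ is $j$-good.}
\end{equation}
Suppose that $\inn_{\rho+1}(x_i)$, where $1<i\le j$. By (S3) we get $\lnk_{\rho+1}(x_{i-1},x_i)$, which by definition includes $\inn_{\rho+1}(x_{i-1})$. Descending from $i=j$, we obtain all the links and $\inn_{\rho+1}(x_1)$. One more use of (S3) gives $\fst_{\rho+1}(x_1)$, proving~\eqref{eq:persist}.

We now show, by induction on $j\le k$, that some $j$-good round $\rho$ has $\lst_\rho(x_j)$. For $j=1$ this is (S1). Given such a round for $j<k$, apply (S2) to $x_j$ and $x_{j+1}$, obtaining $\rho'$. The trace $x_j$ is inner in all rounds from $\rho+1$ to $\rho'$, so $\rho'$ is $j$-good by~\eqref{eq:persist}. Moreover, $\lnk_{\rho'}(x_j,x_{j+1})$ and $\lst_{\rho'}(x_{j+1})$, as needed.\qed
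\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $T$ is a nonempty model of $\phi$, then $\{u_x\mid x\in T\}\in K$.
\end{lemma}
\begin{proof}
By (F2), the set $Y=\{u_x\mid x\in T\}$ is finite and synchronous. Choose $x_1,\dots,x_k\in T$ with $Y=\{u_{x_1}<\dots<u_{x_k}\}$, and take the round $\rho$ of Lemma~\ref{lem:schedule}. In this round, $x_i$ is inner iff $i<k$, and last iff $i=k$.

Fix a row of $\rho$. We show by induction on $n\le k^r$ that the row has an $n$-th cell and that $(x_{i_1},\dots,x_{i_r})$ owns it, where $(i_1,\dots,i_r)$ is the $n$-th address in $\{1,\dots,k\}^r$. For $n=1$ this is (M1).

Assume it for $n$, and let $e$ be the carry of that cell. By (M2), we have $i_d=k$ for all $d>e$, and $i_e<k$ if $e\ge1$. Hence $e=0$ iff $n=k^r$, so the row ends at this cell exactly when $n=k^r$. If $n<k^r$, then at the next cell:
\begin{itemize}
\item $x_{i_d}$ holds marker $d$ for all $d<e$, by (M2);
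\item $x_{i_e+1}$ holds marker $e$, by $\lnk_\rho(x_{i_e},x_{i_e+1})$;
\item $x_1$ holds marker $d$ for all $d>e$, by (M3).
\end{itemize}
This is the tuple of the next address, which completes the induction.

So every row of $\rho$ has exactly $k^r$ cells, and the tuple of the $n$-th address owns the $n$-th cell of each of them. By (T1)--(T3), these rows form a tiling of $\tab_c(Y)$. Therefore $\tab_c(Y)\in L$, that is, $Y\in K$.\qed
\end{proof}

We conclude that $K_\Sigma(\phi)=K$. Both sets contain $\emptyset$, and Lemma~\ref{lem:complete} gives $K\subseteq K_\Sigma(\phi)$. Conversely, let $X\in\Sync(\Sigma)$ be nonempty, with $X\triangleleft T$ for a model $T$. Every $u\in X$ is a prefix of some $x\in T$. As $u$ does not contain $\#$, it is a prefix of $u_x$. Thus $X\sqsubseteq\{u_x\mid x\in T\}$, and the latter set is in $K$ by Lemma~\ref{lem:sound}. Since $K$ is a tolerance set, $X\in K$.\qed

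\subsection{Supplement to Section~\ref{sec:graphs}}

Here $\Sigma=\{0,1,\$\}$, with $0<1$. Let $G$ be a graph on $\{1,\dots,k\}$, with $k\ge1$. Let $v_i$ be the word $0^{k-i}10^{i-1}$ followed by one bit for each unordered pair of vertices, equal to $1$ iff the pair is an edge containing $i$. Put $X_G=\{v_1\$,\dots,v_k\$\}$. Then $X_G$ is synchronous, $v_1<\dots<v_k$, and the conflict graphs of $X_G$ and $X_G0^\omega$ are isomorphic to $G$.

\begin{lemma}\label{lem:pad}
For every $r$-tabular tolerance set $K$ there is $m$ such that, for all $X\in\Sync(\Sigma)$, $X0^\omega\in\Lim(K)$ iff $X0^m\in K$.
\end{lemma}
\begin{proof}
Let $q$ bound the ranks of first-order definitions of the colours, and let $a=(0,\dots,0)\in\Sigma^r$. Choose $m$ with $a^m\equiv_q a^{m+1}$. For nonempty $X$, all observations $X0^n$ with $n\ge m$ have the same table. Every other set $(X0^\omega)\cut n$ is below $X0^m$ with respect to $\sqsubseteq$. The claim follows, and it is trivial for $X=\emptyset$.\qed
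\end{proof}

\begin{proof}[of Theorem~\ref{thm:graphs}]
Suppose that $\CC$ is decidable in nondeterministic space $O(k^r)$, and let $K_\CC=\{X\in\Sync(\Sigma)\mid G(X)\in\CC\}$. If $X\sqsubseteq Y$, then $G(X)$ is an induced subgraph of $G(Y)$, so $K_\CC$ is a tolerance set. Each $G(T\cut n)$ is a finite induced subgraph of $G(T)$, and each finite induced subgraph of $G(T)$ lies in some $G(T\cut n)$. Hence $\Lim(K_\CC)=P_\CC$.

Colour an $r$-tuple by three bits, telling whether its first two words both have a payload, have the same payload, and have conflicting payloads. These conditions are first-order. From the table of $X$, a machine can pick the least index with each payload, write the adjacency matrix of $G(X)$, and run the algorithm for $\CC$. As $r\ge2$, this takes space $O(|X|^r)$. So $K_\CC$ is $r$-tabular, and Theorem~\ref{thm:main} and Lemma~\ref{lem:lim} give the sentence.

Conversely, let $P_\CC=\Gamma_\Sigma(\phi)$ for a $\forall^r$ sentence $\phi$. Take $c$ and $L$ for $K_\Sigma(\phi)$ from Proposition~\ref{prop:upper}, and $m$ from Lemma~\ref{lem:pad}. For a graph $G$ with $k\ge1$ vertices,
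\[
G\in\CC\iff X_G0^\omega\in P_\CC\iff\tab_c(X_G0^m)\in L .
\]
Each letter of each $v_i$ is computable from $G$ in space $O(\log k)$, and $c$ is computed by a finite automaton. So the table can be written down and tested in nondeterministic space $O(k^r)$.\qed
\end{proof}

\begin{lemma}\label{lem:code}
For every $A\subseteq\{0,1\}^+$ there is a hereditary class $\CC_A$ to which $A$ reduces in polynomial time and such that, for each $r\ge2$, $\CC_A$ is decidable in nondeterministic space $O(k^r)$ iff $A\in\mathrm{NSPACE}(n^r)$.
\end{lemma}
\begin{proof}
For $z=z_1\cdots z_n$, let $G_z$ be a cycle $p_0,\dots,p_{2n+1}$ with leaves attached as follows: three to $p_0$, two to $p_1$ and, for $1\le i\le n$, $z_i$ to $p_{2i}$ and $1-z_i$ to $p_{2i+1}$. It has $3n+7$ vertices and exactly one cycle.

Suppose that $G_{z'}$ is isomorphic to an induced subgraph of $G_z$. The two cycles have the same length, so $|z'|=|z|$ and the graphs are isomorphic. The numbers of leaves identify $p_0$ and $p_1$, and hence all the $p_i$, so $z'=z$.

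Let $\CC_A$ consist of the graphs that have no induced copy of $G_z$ with $z\notin A$. It is hereditary, and $G_z\in\CC_A$ iff $z\in A$. This gives the reduction and, as $G_z$ can be written in space $O(n^2)$, the left-to-right implication. For the other one, given a graph with $k$ vertices, enumerate all $z$ with $3|z|+7\le k$ and all injections of $G_z$ into the graph, in space $O(k\log k)$. For each induced copy found, verify that $z\in A$, reusing the space.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:cons}]
(1) An observation $X$ over $\Sigma$ fails to refute $\sem{\phi_{\mathrm{bip}}}$ iff $G(X)$ is bipartite. Indeed, given a model above $X$, choose one trace for each payload and split the payloads according to whether that trace contains $\#$. Conversely, given a bipartition, extend by $\#^\omega$ the words whose payload is on one side, and all other words by $0^\omega$. Hence $X_G0^\omega\in\Gamma(\sem{\phi_{\mathrm{bip}}})$ iff $G$ is bipartite.

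Now fix any HyperLTL sentence. Its truth on $X_G0^\omega$ is computed from the adjacency matrix of $G$ by circuits of constant depth and polynomial size. To see this, let $\ell=O(k^2)$ be the length of the words of $X_G$, and note that all positions from $\ell$ on satisfy the same subformulas. Use one gate for each subformula, each assignment of vertices to the trace variables, and each position up to $\ell$. Atoms are constants or possibly negated input bits, quantifiers are gates of fan-in $k$, and an until is a disjunction of conjunctions over positions.

Parity has no such circuits~\cite{FSS84}, and it reduces to bipartiteness as follows. Given bits $b_1,\dots,b_n$, take vertices $p_0,\dots,p_n$ and $p'_0,\dots,p'_n$. Join $p_{i-1}$ to $p_i$ directly if $b_i=1$, and through $p'_i$ otherwise. Join $p_n$ to $p_0$ through $p'_0$. The only cycle has even length iff $\sum_i b_i$ is even. So no sentence defines the completion.

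(2) Let $A$ be a PSPACE-complete language decidable in linear space, which exists by padding. By Lemma~\ref{lem:code} and the proof of Theorem~\ref{thm:graphs}, there is a $\forall^2$ sentence $\phi$ with $K_\Sigma(\phi)=K_{\CC_A}$. Then $G\in\CC_A$ iff $X_G$ does not refute $\sem\phi$, iff $X_G0^\omega\in\Gamma(\sem\phi)$. As PSPACE is closed under complement, both problems are PSPACE-hard. They are in PSPACE by Proposition~\ref{prop:upper}, Lemmas~\ref{lem:lim} and~\ref{lem:pad}, and Savitch's theorem.

(3) There is a language $A\subseteq\{0,1\}^+$ in $\mathrm{NSPACE}(n^{r+1})\setminus\mathrm{NSPACE}(n^r)$~\cite{Iba72}. Apply Lemma~\ref{lem:code} and Theorem~\ref{thm:graphs} to $\CC_A$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:aux}]
Let $K$ consist of the synchronous observations that have a bipartite conflict graph and whose words contain only $0$ after their first $\$$. As in the proof of Theorem~\ref{thm:graphs}, with one more bit in the colours, $K$ is a $2$-tabular tolerance set.

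Suppose that $\Lim(K)=\Gamma(\sem\phi)$ for a $\forall^r$ sentence $\phi$ over $\Sigma$, and let $G$ be an odd cycle with more than $r$ vertices. Let $X\subseteq X_G$ have at most $r$ elements. Then $X0^\omega\in\Lim(K)$, so $X\triangleleft T$ for some model $T$. Since $T\in\Gamma(\sem\phi)=\Lim(K)$, its traces contain only $0$ after their first $\$$, and therefore $X0^\omega\subseteq T$. It follows that every $r$-tuple of traces of $X_G0^\omega$ satisfies the body. So $X_G0^\omega$ is a model and belongs to $\Lim(K)$, although $G$ is not bipartite. This is a contradiction.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alt}}

A nonempty $X\in\Sync(\Sigma)$ is in $K_\Sigma(\phi)$ iff the conjunction of $\phi$ with the sentences ``some trace starts with $u$'', for $u\in X$, is satisfiable. This conjunction can be effectively put in prenex form, and HyperLTL satisfiability is $\Sigma^1_1$~\cite{FKTZ21}. Hence, $K_\Sigma(\phi)$ is $\Sigma^1_1$.

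Conversely, let $K$ be a $\Sigma^1_1$ tolerance set. If $K=\{\emptyset\}$, take the body $\bot$. Otherwise, $\{\varepsilon\}\in K$. Fix a computable injective coding $\langle Y\rangle$ of observations by words over two fresh letters. The language
\[
A=\{u\#\langle Y\rangle\mid u\in Y\in K\}
\]
is $\Sigma^1_1$. So there is a nondeterministic one-tape Turing machine with a state $q_*$ such that a word is in $A$ iff some computation on it visits $q_*$ infinitely often~\cite{Har86}.

We use two kinds of traces. A \emph{data trace} has the form $u\#z\square^\omega$, where $u\in\Sigma^\star$, $z$ is a word over the two coding letters, and $\square$ is a fresh blank. A \emph{configuration trace} consists of further fresh letters with two tracks. One track holds a configuration of the machine with finitely many non-blank cells, and the other holds a counter in $1^\star0^\omega$. The sentence $\phi$ states that for all $x$ and $y$ there is $x'$ such that:
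\begin{itemize}
\item $x$ is of one of the two kinds, and $x'$ is a configuration trace;
\item if $x$ and $y$ are data traces, they have $\#$ at the same position and agree from there on;
\item if $x=u\#z\square^\omega$, then $x'$ holds the initial configuration on $u\#z$;
\item if $x$ is a configuration trace, then $x'$ holds a successor configuration and, unless the state of $x$ is $q_*$, a smaller counter.
\end{itemize}
These conditions are first-order, hence expressible in LTL.

Let $X\in K$. For each $u\in X$, take the data trace $u\#\langle X\rangle\square^\omega$ and the configurations of a computation on $u\#\langle X\rangle$ that visits $q_*$ infinitely often. Give each configuration, as its counter, the number of steps until $q_*$ is reached. Together these traces form a model $T$ with $X\triangleleft T$. So $K\subseteq K_\Sigma(\phi)$.

Now let $X\in K_\Sigma(\phi)$, with $X\triangleleft T$ for a model $T$. We may assume that $X$ is neither $\emptyset$ nor $\{\varepsilon\}$, since both are in $K$. Then each $u\in X$ starts with a letter of $\Sigma$, so it is a prefix of some $u'$ with $u'\#z\square^\omega\in T$. The word $z$ is the same for all $u$. Following the witnesses $x'$ from such a data trace gives an infinite computation on $u'\#z$. As the counter cannot decrease forever, this computation visits $q_*$ infinitely often, so $u'\#z\in A$. Hence $z=\langle Y\rangle$ for a single $Y\in K$ containing all the words $u'$. We get $X\sqsubseteq Y$, and therefore $X\in K$.\qed

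\end{document}
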